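\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Thresholds for Variance Reduction\\ with Negatively Dependent Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard lower bound for a stochastic program is the average of the optimal values of $t$ sample average approximations, each built from a Latin hypercube design with $n$ scenarios. Dependence between the batches can lower the variance of this average without changing its mean. We determine how far it can do so when the number $m$ of random variables is large. For every fixed $t\ge2$, the threshold for removing interactions among $k$ variables is $n\asymp m^{k-1}$. Above it, one polynomial-time sampling scheme removes all interactions of order at most $k$ at a given resolution and leaves the remaining variance asymptotically unchanged. Every batch remains exactly an ordinary Latin hypercube design, and the variance never exceeds that of $t-1$ independent batches. Below the threshold, no joint distribution of the batches reduces the average variance of these interactions, apart from a correction for odd $k$ that vanishes with fine resolution. For growing $t$ the threshold is $nt\asymp m^{k-1}$ among schemes with bounded H\"older exponent, a condition that preserves the confidence bounds of independent batches. Thus arrays with random slices obey the Gilbert--Varshamov rate, and not Rao's.
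\end{abstract}

\section{Introduction}

Sample average approximation (SAA) replaces the expectation in a stochastic program by an average over $n$ sampled scenarios. The expected SAA optimal value is a lower bound on the true one (Norkin et al.\ 1998, Mak et al.\ 1999). It is estimated by solving $t$ SAA problems, using $N=nt$ scenarios in all. Latin hypercube sampling (McKay et al.\ 1979) is a common way to generate each batch, because it removes the variance due to main effects (Stein 1987, Linderoth et al.\ 2006, Homem-de-Mello 2008).

Chen et al.\ (2014) proposed making the batches negatively dependent. They found that sliced Latin hypercube (SLH) sampling (Qian 2012) has, in their large-sample setting, the same leading variance as independent Latin hypercube (ILH) sampling. Sliced orthogonal arrays of strength two (Hwang et al.\ 2016) also remove bivariate interactions. However, these arrays exist only for special sizes and can inflate interactions of higher order, and their slices need not be ordinary Latin hypercube designs. Chen et al.\ conjectured that the gain comes from the dependence between batches, and they suggested arrays of higher strength for future study. Their theory keeps the number $m$ of random variables fixed, whereas their test problems have $m$ up to $117$ and $n$ as small as $128$.

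This raises a basic question: \emph{for given $m$, $n$ and $t$, which interactions can be removed by dependence between batches alone?} We allow every joint distribution under which each batch is an ordinary Latin hypercube design, and we resolve each variable into $s$ levels. For fixed $t\geq2$ and $s$, the answer is as follows.
\begin{itemize}
\item If $n/m^{k-1}\to\infty$, a single scheme removes all interactions of order at most $k$ and inflates none of the others, asymptotically (Theorem~\ref{thm:upper}).
\item If $n/m^{k-1}\to0$, no scheme removes more than a vanishing fraction of the average variance of interactions of even order $k$. For odd $k$ the fraction is $O(ts^{1-k}\log s)+o(1)$ (Theorem~\ref{thm:lower}).
\end{itemize}
Both theorems are nonasymptotic and cover all $t$. They locate the threshold at $\eta N\asymp m^{k-1}$, where $1+\eta$ is a H\"older exponent that limits the harm the dependence can do to any estimator. Together they identify the best attainable variance of the SAA lower bound for a broad class of programs (Theorem~\ref{thm:saa}).

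The negative result is not predicted by the classical theory of designs. For even $k$, Rao's (1947) bound requires only order $m^{k/2}$ runs for an orthogonal array of strength $k$, and binary arrays attain this order. The rate $m^{k-1}$ is that of the greedy Gilbert--Varshamov construction (see Hedayat et al.\ 1999). For $k\geq4$ we show that the efficient algebraic arrays cannot be cut into a bounded number of random slices.

The closest earlier result that we know is due to Mikulincer (2020). For independent samples from sufficiently regular measures, he bounds the squared Wasserstein distance between a normalized sum of $k$th tensor powers and a Gaussian by a constant times $m^{2k-1}/n$, with logarithmic factors for product measures. Pairing the Gaussians antithetically then shows that $n\gg m^{k-1}$ suffices, up to logarithms, for two such samples, on average over multilinear monomials. This does not cover Latin hypercube batches, individual integrands or growing $t$, and it gives no converse. De and Kunisky (2026) study other thresholds for sums of tensor powers, and Craiu and Meng (2005) study antithetic coupling of more than two samples. Our construction borrows column-by-column decorrelation from Owen (1994b), Gaussian steps that avoid linear constraints from Lovett and Meka (2015), and martingale embedding from Eldan et al.\ (2020).

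Section~\ref{sec:prelim} introduces schemes, their exponents and their gains. Section~\ref{sec:glh} constructs the new scheme (\S\ref{sec:con}) and computes its variance (\S\ref{sec:var}). Section~\ref{sec:limit} proves the converse and derives the thresholds. Section~\ref{sec:saa} applies the results to stochastic programs, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n,t\ge2$. The symbol $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Both may change from line to line. Unsubscripted norms are $L^2$ norms for functions, Euclidean norms for vectors and operator norms for matrices.

\subsection{Stochastic Programs and Lower Bound Estimators}

Let $\xi$ be uniform on $(0,1]^m$, let $X\subset\mathbb R^p$ be compact, and put
\[
g(x)=\E\,G(x,\xi),\qquad v^*=\min_{x\in X}g(x).
\]
A batch $D$ is an $n\times m$ matrix with rows $\xi_1,\dots,\xi_n$. Given batches $D_1,\dots,D_t$ with rows $\xi_{r,i}$, define
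\[
v_n(D)=\min_{x\in X}\frac1n\sum_{i=1}^nG(x,\xi_i),\qquad
L_{n,t}=\frac1t\sum_{r=1}^tv_n(D_r),\qquad
\bar f=\frac1N\sum_{r,i}f(\xi_{r,i}).
\]
The last expression is the pooled mean of a function $f$ on $(0,1]^m$.

\subsection{Latin Hypercube Sampling and Dependent Batches}

An \emph{ordinary Latin hypercube design} has entries $(\pi_j(i)-u_{ij})/n$. Here the $\pi_j$ are uniform permutations of $\{1,\dots,n\}$, the $u_{ij}$ are uniform on $[0,1)$, and all are independent.

\begin{definition}
A \emph{scheme} is a joint distribution of $D_1,\dots,D_t$ under which each $D_r$ is an ordinary Latin hypercube design. Random elements $Y_1,\dots,Y_t$ \emph{have exponent $q\geq1$} if
\begin{equation}\label{eq:holder}
\E\prod_rF_r(Y_r)\le\prod_r\big(\E F_r(Y_r)^q\big)^{1/q}
\end{equation}
for all nonnegative measurable $F_r$. A scheme has exponent $q$ if its batches do.
\end{definition}

All schemes give the same value of $\E L_{n,t}$. ILH has exponent $1$, and \emph{every} scheme has exponent $t$ by H\"older's inequality. Apply \eqref{eq:holder} to $e^{\lambda F_r}$ with $F_r$ bounded, and compare the terms of order $\lambda^2$. After truncation this gives, for all square-integrable $F_r$,
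\begin{equation}\label{eq:var}
\var\sum_rF_r(Y_r)\le q\sum_r\var F_r(Y_r).
\end{equation}
Thus a scheme with exponent $q$ satisfies
\[
\var L_{n,t}\le q\var L^{ILH}_{n,t},\qquad \E e^{\lambda tL_{n,t}}\le\big(\E e^{q\lambda v_n(D)}\big)^{t/q}
\]
for every stochastic program. It retains the variance and Chernoff bounds of $t/q$ independent batches.

We use two published inequalities.
\begin{itemize}
\item[(A)] (Carlen et al.\ 2006, Theorem 1.1.) If $\pi$ is a uniform permutation, then $\pi(1),\dots,\pi(n)$ have exponent $2$.
\item[(B)] (Chen, Dafnis and Paouris 2015, Theorem 1(i).) Let $(Z_1,\dots,Z_t)$ be a centered Gaussian vector whose covariance $\Omega$ has identity diagonal blocks. If $\Omega\preceq qI$, then the blocks $Z_1,\dots,Z_t$ have exponent $q$.
\end{itemize}

\begin{lemma}\label{lem:rows}
The rows of an ordinary Latin hypercube design have exponent $2$.
\end{lemma}
\begin{proof}
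For $m=1$, average over the $u_{i1}$ and use (A) and Jensen's inequality. For general $m$, apply this case to the last column, conditionally on the others. This replaces each $F_i$ by $(\int F_i^2\,d\xi^m)^{1/2}$, and induction finishes the proof.
\end{proof}

In particular $\var\sum_if(\xi_i)\le2n\var f(\xi)$, a weak form of a bound of Owen (1997).

\subsection{Functional ANOVA Decomposition}

Fix $s=2^b\geq2$ dividing $n$, and cut each axis into $s$ equal intervals, called \emph{levels}. A \emph{step function} is a function that is constant on each of the resulting $s^m$ cells. The first $b$ binary digits of $\xi^j$, coded as $\pm1$, are denoted by $\epsilon_{(j,1)},\dots,\epsilon_{(j,b)}$. Products of distinct digits are the \emph{Walsh functions}. They form an orthonormal basis of the step functions.

The \emph{order} of a Walsh function is the number of coordinates it involves. Let $\mathcal W_\ell$ be the set of those of order $\ell$. For $f\in L^2$ put
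\[
d_\ell=|\mathcal W_\ell|=\binom m\ell(s-1)^\ell,\qquad
\sigma_\ell^2=\sum_{\chi\in\mathcal W_\ell}\Big(\int f\chi\Big)^2 .
\]
Let $f_s$ be the projection of $f$ onto the step functions. Then $\sigma_\ell^2$ is the total variance of the ANOVA terms of order $\ell$ in $f_s$. It increases to the corresponding quantity for $f$ as $s\to\infty$.

The \emph{gain} of a scheme at order $\ell\geq1$ is
\[
\gamma_\ell=\frac1{d_\ell}\sum_{\chi\in\mathcal W_\ell}N\var\bar\chi .
\]
It equals $1$ for Monte Carlo sampling, and it equals $0$ if the pooled levels form an orthogonal array of strength $\ell$. In one coordinate of an ordinary Latin hypercube design, the values of a nonconstant Walsh function at two different rows have covariance $-1/(n-1)$. Different Walsh functions are uncorrelated. Hence, for step functions $f$,
\begin{equation}\label{eq:ilh}
N\var\bar f^{ILH}=\sum_{\ell\ge2}\gamma^{ILH}_\ell\sigma_\ell^2,\qquad
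\gamma_\ell^{ILH}=1-\Big(\frac{-1}{n-1}\Big)^{\ell-1}.
\end{equation}

For cells $z,z'$, let $K_j=s-1$ if they have the same level in coordinate $j$, and let $K_j=-1$ otherwise. With $e_\ell$ the elementary symmetric polynomial, we have the Krawtchouk kernel
\begin{equation}\label{eq:kernel}
P_\ell(z,z'):=\sum_{\chi\in\mathcal W_\ell}\chi(z)\chi(z')=e_\ell(K_1,\dots,K_m).
\end{equation}
A \emph{relabeling} $\pi$ permutes the coordinates and, within each coordinate, permutes the levels by translations. The following standard identity (compare Owen 1994a) explains the role of the gains.

\begin{lemma}\label{lem:relabel}
For every scheme and every step function $f$, the average of $N\var\overline{f\circ\pi}$ over all relabelings is $\sum_{\ell\geq1}\gamma_\ell\sigma_\ell^2$.
\end{lemma}
\begin{proof}
Let $\chi,\chi'$ be Walsh functions of coordinate $j$ alone, and average $\chi(\pi z)\chi'(\pi z')$ over permutations of its levels. The result is $1$ if both functions are constant, $K_j/(s-1)$ if they are equal and nonconstant, and $0$ otherwise. Multiply over the coordinates and average over their permutations. For $\chi\in\mathcal W_\ell$ and any Walsh function $\chi'$, this gives $1_{\{\chi=\chi'\}}P_\ell(z,z')/d_\ell$. Now expand $f$ and sum over pairs of scenarios.
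\end{proof}

\section{Gaussian Latin Hypercube Sampling}\label{sec:glh}

Our scheme, called GLH, generates the digits one at a time. Each digit is decided by random walks that are independent within a batch. Across batches, their steps are correlated so that the new digit is almost orthogonal to the Walsh functions of low order in the earlier digits. Fix
\[
k\ge2,\qquad \frac1{t-1}\le\eta\le1,\qquad d=m^{k-1}s^k .
\]

\subsection{Construction}\label{sec:con}

Order the digits $\alpha=(j,a)$ lexicographically. Let $\phi_\alpha$ be the vector of all Walsh functions $\chi$ in the digits before $\alpha$, including the constant, such that $\chi\epsilon_\alpha$ has order at most $k$. It has at most $s\{1+(m-1)(s-1)\}^{k-1}\le d$ entries.

We next define the covariance of one step. Let $V=(V_1,\dots,V_t)$ be a matrix in which each block has $n$ columns, and let $\zeta>0$. Put $A=VV^T$, and obtain $\hat A$ by raising every eigenvalue of $A$ that is below $\zeta$ to $\zeta$. Define
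\[
U_r=\hat A^{-1/2}V_r,\qquad U=(U_1,\dots,U_t),\qquad Q=U^TU,\qquad
\Delta=\operatorname{diag}(U_1^TU_1,\dots,U_t^TU_t).
\]
Since $\hat A\succeq A$, we have $0\preceq Q\preceq I$ and $0\preceq\Delta\preceq I$. Finally, set
\begin{equation}\label{eq:omega}
w(x)=\min\Big\{\frac1{1-x},\frac\eta x\Big\}^{1/2}\quad(0\le x\le1),\qquad
\Omega(V,\zeta)=I-w(\Delta)(Q-\Delta)w(\Delta).
\end{equation}

\begin{algorithm}[ht]
\caption{Generating $t$ Batches under GLH}\label{alg}
\begin{itemize}
\item[] \textbf{Step 1.} For each digit $\alpha=(j,a)$ in order, set $y=0\in\mathbb R^N$ and perform Steps 2 and 3.
\item[] \textbf{Step 2.} For $\tau=n,n-1,\dots,1$, put
\[
c_{r,i}=\sqrt{\frac2{\pi\tau}}\exp\Big(-\frac{y_{r,i}^2}{2\tau}\Big),\qquad
\mu_\tau=\frac{2}{\pi\sqrt{\tau(2n-\tau)}} .
\]
Let $V$ have columns $c_{r,i}\phi_\alpha(\xi_{r,i})$, which involve only digits already chosen. Draw $Z\sim\mathcal N(0,\Omega(V,N\mu_\tau))$ and add it to $y$.
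\item[] \textbf{Step 3.} In each batch, group the rows by the first $a-1$ digits of coordinate $j$. In each group, set $\epsilon_\alpha=+1$ for the half with the larger $y_{r,i}$, and $\epsilon_\alpha=-1$ for the other half.
\item[] \textbf{Step 4.} Each level now occurs $n/s$ times in each column of each batch. Assign these rows to the $n/s$ subintervals of length $1/n$ in that level by a uniform permutation. Place each entry uniformly in its subinterval. Make all choices in this step independently.
\end{itemize}
\end{algorithm}

The \emph{history} $\mathcal Z_r$ of batch $r$ consists of its blocks $Z_r$ from all Gaussian draws in Algorithm~\ref{alg}, together with its choices in Step~4.

\begin{proposition}\label{prop:glh}
The following hold.
\begin{enumerate}
\item[(i)] $\Omega(V,\zeta)$ has identity diagonal blocks, and $0\preceq\Omega(V,\zeta)\preceq(1+\eta)I$.
\item[(ii)] For each $r$, all Gaussian entries of $\mathcal Z_r$ are independent standard normal variables, and $D_r$ is an ordinary Latin hypercube design.
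\item[(iii)] The histories $\mathcal Z_1,\dots,\mathcal Z_t$, and hence the batches, have exponent $1+\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The diagonal blocks of $Q-\Delta$ vanish, and $w(\Delta)$ is block diagonal. From $0\preceq Q\preceq I$ we get
\[
I-w(\Delta)^2(I-\Delta)\preceq\Omega\preceq I+w(\Delta)^2\Delta .
\]
Now use $w(x)^2(1-x)\le1$ and $w(x)^2x\le\eta$.

(ii) By (i), each block $Z_r$ is standard normal given all earlier draws. Hence Step~3 splits each group into uniformly random halves, independently across groups and independently of the earlier digits of that batch. With Step~4, this produces independent uniform permutations in the $m$ columns.

(iii) Put $q=1+\eta$. Integrate out Step~4 using independence and Jensen's inequality. Then condition on all but the last Gaussian draw and apply (B). This replaces each $F_r$ by its $L^q$ norm in the last block, taken with respect to standard Gaussian measure. The new function depends only on the earlier blocks of batch $r$. Repeating the argument backward through all draws gives \eqref{eq:holder}.
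\end{proof}

With $\eta=1/(t-1)$, GLH therefore has variance no larger than that of $t-1$ independent batches, for every stochastic program.

\subsection{Theoretical Results}\label{sec:var}

The first lemma shows that $\Omega$ nearly annihilates the row space of $V$ and nearly fixes vectors that are almost orthogonal to it. For $H=(H_1,\dots,H_t)\in\mathbb R^N$ and a vector $\theta$, put
\[
\mathcal E(H,\theta)=\zeta^{-1/2}\bigg\{\|VH-\zeta\theta\|+\Big(\sum_r\|V_rH_r-\zeta\theta/t\|^2\Big)^{1/2}\bigg\}.
\]

\begin{lemma}\label{lem:matrix}
Let $\Omega=\Omega(V,\zeta)$.
\begin{enumerate}
\item[(i)] For every $H$, we have $\|\Omega H-H\|\le C\eta^{-1/2}\mathcal E(H,0)$.
\item[(ii)] If $H=V^T\theta$, then $\|\Omega H\|\le C\eta^{-1/2}\mathcal E(H,\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(x_0,x_1)=(0,0)$ in case (i) and $(x_0,x_1)=(1/t,1)$ in case (ii). Write $\mathcal E$ for the corresponding error term. We first find vectors $\beta_r$ such that
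\begin{equation}\label{eq:approx}
(U_r^TU_r-x_0I)H_r=U_r^T\beta_r,\qquad \sum_r\|\beta_r\|^2\le\mathcal E^2,\qquad \|(Q-x_1I)H\|\le\mathcal E .
\end{equation}
In case (i), take $\beta_r=\hat A^{-1/2}V_rH_r$, and use $\|\hat A^{-1/2}\|\le\zeta^{-1/2}$ and $\|U\|\le1$. In case (ii), take $\beta_r=\hat A^{-1/2}(V_rH_r-\hat A\theta/t)$ and note that
\[
(Q-I)H=U^T\hat A^{-1/2}(A-\hat A)\theta .
\]
By the spectral theorem, both $\|(\hat A-\zeta I)\theta\|$ and $\|(A-\hat A)\theta\|$ are at most $\|(A-\zeta I)\theta\|=\|VH-\zeta\theta\|$. This gives \eqref{eq:approx}.

The two branches of $w$ meet at $\kappa=\eta/(1+\eta)\in[1/t,1/2]$. We have $0\le w\le\sqrt2$, and differentiation shows that $w$ is $(1/\kappa)$-Lipschitz. Put $w_0=w(x_0)$. We claim that
\begin{equation}\label{eq:w}
x\,(w(x)-w_0)^2\le\frac8\eta\,(x-x_0)^2\qquad(0\le x\le1).
\end{equation}
For $x\le2\kappa$ this follows from the Lipschitz bound and $\kappa\ge\eta/2$. For $x>2\kappa$ we have $x-x_0\ge x/2$, so the left side is at most $2x\le8(x-x_0)^2/x$.

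Let $\tilde w(x)=(w(x)-w_0)/(x-x_0)$, with $\tilde w(x_0)=0$. By \eqref{eq:approx},
\[
(w(U_r^TU_r)-w_0I)H_r=\tilde w(U_r^TU_r)U_r^T\beta_r .
\]
By \eqref{eq:w}, the matrix multiplying $\beta_r$ has squared norm at most $\sup_x x\tilde w(x)^2\le8/\eta$. Therefore
\[
\|w(\Delta)H-w_0H\|\le\sqrt{8/\eta}\;\mathcal E,\qquad \|(Q-\Delta)H-(x_1-x_0)H\|\le2\mathcal E .
\]
Apply these estimates to the three factors of $w(\Delta)(Q-\Delta)w(\Delta)H$ in turn, using $\|Q-\Delta\|\le1$. The product is within $C\eta^{-1/2}\mathcal E$ of $w_0^2(x_1-x_0)H$. In both cases $w_0^2(x_1-x_0)=x_1$, which proves the lemma.
\end{proof}

The second lemma explains the weights in Step~2. For one row and one digit, let $c_\tau$ and $Z_\tau$ be the weight and the increment at step $\tau$. Let $y=\sum_\tau Z_\tau$ be the final position, and put $\nu_\tau=\E c_\tau^4$.

\begin{lemma}\label{lem:walk}
We have $\E c_\tau^2=\mu_\tau$, $\sum_\tau\sqrt{\nu_\tau}\le4$, and
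\[
\E\Big(\sgn y-\sum_\tau c_\tau Z_\tau\Big)^2=1-\sum_\tau\mu_\tau\le\frac2{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Before step $\tau$ the position is $\mathcal N(0,n-\tau)$. Gaussian integration gives $\E c_\tau^2=\mu_\tau$ and
\[
\nu_\tau=4\pi^{-2}\tau^{-3/2}(4n-3\tau)^{-1/2}\le\tau^{-3/2}n^{-1/2}.
\]
Summing the square roots gives the second claim. Gaussian integration by parts shows that $c_\tau$ is the conditional expectation of $Z_\tau\sgn y$ given the earlier steps. Expanding the square then gives the displayed identity. Finally, the formula for $\mu_\tau$ is decreasing on $(0,n]$ and has integral $1$ there. Its integral over $(0,1]$ is at most $2/\sqrt n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let
\[
\varepsilon=\Big(\frac{m^{k-1}s^k}{\eta N}\Big)^{1/2}+\Big(\frac sn\Big)^{1/4}.
\]
There is an absolute constant $C$ such that every $f\in L^2((0,1]^m)$ satisfies
\begin{equation}\label{eq:main}
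\Big|N\var\bar f^{GLH}-N\var\bar f^{ILH}+\sum_{\ell=2}^k\sigma_\ell^2\Big|\le C\varepsilon\sum_{\ell\ge2}\sigma_\ell^2 .
\end{equation}
If $f$ is a step function, then also
\begin{equation}\label{eq:step}
\Big|N\var\bar f^{GLH}-\sum_{\ell>k}\sigma_\ell^2\Big|\le C\varepsilon\sum_{\ell\ge2}\sigma_\ell^2 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Reduction.} Condition on the levels of all scenarios. Under both GLH and ILH, the batches are then independent and each scenario is uniform in its cell. So $\var\bar f-\var\bar f_s$ is the same for the two schemes. By \eqref{eq:ilh}, it suffices to prove \eqref{eq:step}. Each batch integrates the constant and the main effects of a step function exactly, so we assume that they vanish.

Group the Walsh terms of $f$ by their last digit. This gives $f=\sum_\alpha h_\alpha\epsilon_\alpha$, where $h_\alpha$ depends only on the digits before $\alpha$. Let $h_\alpha^\perp$ be the component of $h_\alpha$ orthogonal to the entries of $\phi_\alpha$. Then
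\begin{equation}\label{eq:parseval}
\sum_\alpha\|h_\alpha\|^2=\|f\|^2,\qquad \sum_\alpha\|h_\alpha^\perp\|^2=\sum_{\ell>k}\sigma_\ell^2 .
\end{equation}
At step $(\alpha,\tau)$, let $H\in\mathbb R^N$ have entries $c_{r,i}h_\alpha(\xi_{r,i})$. We compare $S=N\bar f$ with the martingale sum $M=\sum_{\alpha,\tau}H^TZ$.

\emph{Variance of $M$.} We have $\E M^2=\sum_{\alpha,\tau}\E H^T\Omega H$. Fix a step and write
\[
h_\alpha=\theta^T\phi_\alpha+h_\alpha^\perp,\qquad \theta=\int h_\alpha\phi_\alpha .
\]
Correspondingly, $H=V^T\theta+H^\perp$. For any function $h$ of the earlier digits, consider
\[
B_r=\sum_ic_{r,i}^2\,h(\xi_{r,i})\,\phi_\alpha(\xi_{r,i}).
\]
By Proposition~\ref{prop:glh}(ii), the weights within batch $r$ are i.i.d.\ and independent of its earlier digits. Thus $\E B_r=n\mu_\tau\int h\phi_\alpha$. Conditioning on those digits and using Lemma~\ref{lem:rows} shows that each coordinate of $B_r$ has variance at most $2n\nu_\tau\|h\|^2$. Since $B_r$ is a function of $\mathcal Z_r$, Proposition~\ref{prop:glh}(iii) and \eqref{eq:var} bound the variance of each coordinate of $\sum_rB_r$ by $4N\nu_\tau\|h\|^2$.

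There are at most $d$ coordinates, and $\zeta=N\mu_\tau$. Taking $h=\theta^T\phi_\alpha$ and then $h=h_\alpha^\perp$ gives
\[
\E\,\mathcal E(V^T\theta,\theta)^2+\E\,\mathcal E(H^\perp,0)^2\le\frac{Cd\nu_\tau}{\mu_\tau}\|h_\alpha\|^2 .
\]
Lemma~\ref{lem:matrix} now yields
\[
\E\|\Omega H-H^\perp\|^2\le \frac{Cd\nu_\tau}{\eta\mu_\tau}\|h_\alpha\|^2 .
\]
Also $\E\|H\|^2=N\mu_\tau\|h_\alpha\|^2$ and $\E H^TH^\perp=N\mu_\tau\|h_\alpha^\perp\|^2$. By the Cauchy--Schwarz inequality,
\[
\big|\E H^T\Omega H-N\mu_\tau\|h_\alpha^\perp\|^2\big|\le C\sqrt{Nd\nu_\tau/\eta}\;\|h_\alpha\|^2 .
\]
Sum over $\tau$ and $\alpha$, using Lemma~\ref{lem:walk} and \eqref{eq:parseval}, to obtain
\begin{equation}\label{eq:M}
\Big|N^{-1}\E M^2-\sum_{\ell>k}\sigma_\ell^2\Big|\le C\Big(\sqrt{\frac d{\eta N}}+\frac1{\sqrt n}\Big)\|f\|^2 .
\end{equation}

\emph{The remainder.} Fix a batch and a digit $\alpha=(j,a)$, and condition on the history of that batch before $\alpha$. Put $h_i=h_\alpha(\xi_i)$. The contribution to $S-M$ is $\sum_ih_i(\delta_i'+\delta_i'')$, where
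\[
\delta_i'=\epsilon_\alpha(\xi_i)-\sgn y_i,\qquad \delta_i''=\sgn y_i-\sum_\tau c_{i,\tau}Z_{i,\tau}.
\]
The $\delta_i''$ are independent and centered, with variance at most $2/\sqrt n$. The $\delta_i'$ are centered, independent across the groups of Step~3, and exchangeable within each group.

A group has size $n'\ge2n/s$. Let $T$ be the sum of $\sgn y_i$ over the group. Exactly $|T|/2$ of its $\delta_i'$ are nonzero, each equal to $\pm2$, and their sum is $-T$. Let $\rho_0=\E(\delta_i')^2$, and let $\rho_1=\E\delta_i'\delta_{i'}'$ for $i\ne i'$ in the group. Then
\[
\rho_0=2\E|T|/n'\le2/\sqrt{n'},\qquad \rho_0+(n'-1)\rho_1=1 .
\]
Consequently, with sums taken over the group,
\[
\E\Big(\sum h_i\delta_i'\Big)^2=(\rho_0-\rho_1)\sum h_i^2+\rho_1\Big(\sum h_i\Big)^2
\le\frac4{\sqrt{n'}}\sum h_i^2+\frac2{n'}\Big(\sum h_i\Big)^2 .
\]
The group consists of the rows in a dyadic slab $J$ determined by coordinate $j$. Because $f$ has no main effects, $\int h_\alpha1_J=0$. Hence Lemma~\ref{lem:rows} gives $\E(\sum h_i)^2\le2n\|h_\alpha1_J\|^2$ when the conditioning is removed.

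Summing over groups, the contribution of digit $\alpha$ has second moment at most $Cn\sqrt{s/n}\,\|h_\alpha\|^2$. Within a batch, the contributions of different digits are martingale differences. Their total is a centered function of $\mathcal Z_r$, so \eqref{eq:var} gives
\[
\E(S-M)^2\le CN\sqrt{s/n}\,\|f\|^2 .
\]
Finally, $\E S^2\le4N\|f\|^2$ by \eqref{eq:var} and Lemma~\ref{lem:rows}, and $\E M^2\le2N\|f\|^2$ because $\Omega\preceq2I$. Therefore $|\E S^2-\E M^2|\le CN(s/n)^{1/4}\|f\|^2$. Together with \eqref{eq:M}, this proves \eqref{eq:step}.
\end{proof}

Since $C$ is absolute, $s$ may grow. If $\varepsilon\to0$ and $\|f-f_s\|\to0$, with $\var f$ bounded, then $N\var\bar f^{GLH}$ is the total variance of the ANOVA terms of order greater than $k$, up to $o(1)$. For $k=2$ this is the formula of Chen et al.\ (2014, \S4.3) for an orthogonal array without coincidence defect. Here it is achieved by dependence between batches alone, with as few as two batches.

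\section{Limits of Dependence Between Batches}\label{sec:limit}

The converse rests on an asymmetry of the kernel \eqref{eq:kernel}. After normalization, each scenario contributes a positive spike of order $m^{k/2}$ at its own location. To remove interactions of order $k$, the other batches must cancel this spike. But the kernel has a light lower tail, so random batches reach only about $-\sqrt{\eta Nm}$ there. Equating the two quantities gives $\eta N\asymp m^{k-1}$.

\subsection{Theoretical Results}

Let $W(z,z')=P_k(z,z')/\sqrt{d_k}$. For fixed $z$ and uniform $z'$, the variable $W=W(z,z')$ has mean $0$ and variance $1$, and its law does not depend on $z$. Put $\psi(\lambda)=\log\E e^{-\lambda W}\geq0$.

\begin{lemma}\label{lem:tail}
Let $k\ge2$ and $m\ge\max\{k,s\}$.
\begin{enumerate}
\item[(i)] If $k$ is even, then $W\ge-C_k$, and $\psi(\lambda)\le C_k\lambda^2$ for all $\lambda>0$.
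\item[(ii)] If $k$ is odd, then $\psi(\lambda)\le C_k\lambda^2$ for $0<\lambda\le\lambda_0:=C_k^{-1}\{(s-1)/m\}^{(k-2)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p_i=\sum_jK_j^i$, $\varsigma=\sqrt{m(s-1)}$ and $Y=p_1/\varsigma$. We have $|K_j|\le s-1\le\varsigma$ and $K_j^2=(s-1)+(s-2)K_j$. Hence $p_2\le\varsigma^2(1+|Y|)$, and therefore $|p_i|\le\varsigma^i(1+|Y|)$ for all $i\ge1$.

By Newton's identities, $e_k$ equals $p_1^k/k!$ plus a fixed linear combination of products $p_{i_1}\cdots p_{i_l}$ with $i_1+\dots+i_l=k$ and $l\le k-1$. Thus
\[
\varsigma^{-k}e_k\ge Y^k/k!-C_k(1+|Y|)^{k-1}.
\]
Also $\varsigma^k/\sqrt{d_k}\le k^{k/2}$. Writing $x_-=\max\{-x,0\}$, we conclude that $W_-\le C_k$ for even $k$, and that $W_-\le C_k(1+Y_-^k)$ for odd $k$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\E e^{-\lambda W}\le1+\frac{\lambda^2}2\big(1+\E W_-^2e^{\lambda W_-}\big).
\end{equation}
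For even $k$, use \eqref{eq:taylor} when $\lambda\le1$, and use $\psi(\lambda)\le C_k\lambda$ when $\lambda>1$.

For odd $k$, observe that $Y_-\le\sqrt{m/(s-1)}$. With a sufficiently large constant in the definition of $\lambda_0$, it follows that $\lambda W_-\le(1+Y_-^2)/8$ for $\lambda\le\lambda_0$. The variable $Y$ is a standardized binomial with success probability $1/s\le1/2$. Chernoff's bound gives $\mathbb P(Y\le-y)\le e^{-y^2/4}$ for $y\geq0$. Therefore $\E W_-^2e^{\lambda W_-}\le C_k$, and \eqref{eq:taylor} applies.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $m\ge\max\{k,s\}$. Every scheme with exponent $1+\eta$, where $\eta\geq0$, satisfies
\begin{equation}\label{eq:lower}
\gamma_k\ge1-\frac1{n-1}-C_k\Big(\frac{\eta N\log s}{m^{k-1}s^k}\Big)^{1/2}-\omega_k,\qquad
\omega_k=\begin{cases}0,&k\text{ even},\\ C_k\,\eta\,s^{1-k}\log s,&k\text{ odd}.\end{cases}
\end{equation}
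In particular, \eqref{eq:lower} holds for every scheme with $\eta=t-1$. For even $k$, every scheme also satisfies
\begin{equation}\label{eq:rao}
\gamma_k\ge1-\frac1{n-1}-\frac{C_kN}{(ms)^{k/2}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $z_{r,i}$ be the cell containing $\xi_{r,i}$, and define
\[
T_r(z)=\sum_{r'\ne r}\sum_{i'}W(z,z_{r',i'}).
\]
Expand the squares in the definition of $\gamma_k$. Pairs of scenarios in the same batch contribute $\gamma_k^{ILH}$, so
\begin{equation}\label{eq:split}
\gamma_k=\gamma_k^{ILH}+\frac1{N\sqrt{d_k}}\sum_{r,i}\E\,T_r(z_{r,i}).
\end{equation}
We have $\gamma_k^{ILH}\ge1-1/(n-1)$ and $d_k\ge(ms/2k)^k$. Lemma~\ref{lem:tail}(i) thus gives \eqref{eq:rao}.

Put $q=1+\eta$ and fix $r$ and $i$. For a fixed cell $z$, apply \eqref{eq:holder}, with the indicator of $\{z_{r,i}=z\}$ as the function of $D_r$. Then apply Lemma~\ref{lem:rows} within each of the other batches. This gives
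\[
\E\Big[1_{\{z_{r,i}=z\}}\exp\Big(-\frac\lambda{2q}T_r(z)\Big)\Big]
\le s^{-m/q}\exp\Big(\frac{N-n}{2q}\,\psi(\lambda)\Big).
\]
Sum over the $s^m$ cells, take logarithms and use Jensen's inequality. Since $1-1/q=\eta/q$, we obtain
\[
-\E\,T_r(z_{r,i})\le\frac{2\eta m\log s+N\psi(\lambda)}\lambda .
\]
By Lemma~\ref{lem:tail}, the right side is at most $2\eta m\log s/\lambda+C_kN\lambda$ for $\lambda\le\lambda_0$, where we set $\lambda_0=\infty$ for even $k$. Choose the smaller of $\lambda_0$ and the unconstrained minimizer, letting $\lambda\downarrow0$ if $\eta=0$. Then
\[
-\E\,T_r(z_{r,i})\le C_k\sqrt{\eta Nm\log s}+\frac{4\eta m\log s}{\lambda_0}.
\]
Divide by $\sqrt{d_k}$ and substitute into \eqref{eq:split} to obtain \eqref{eq:lower}.
\end{proof}

Inequality \eqref{eq:rao} is a variance form of Rao's bound, and \eqref{eq:lower} is the new obstruction. Its main term matches that of Theorem~\ref{thm:upper} in $m$, $N$, $\eta$ and $s$, up to a factor depending on $k$ and the factor $\log s$.

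\subsection{Thresholds and Orthogonal Arrays}

Let $\gamma_k^*(\eta)$ be the infimum of $\gamma_k$ over schemes with exponent $1+\eta$. Let $\gamma_k^*=\gamma_k^*(t-1)$ be the infimum over all schemes.

\begin{corollary}\label{cor}
Fix $k\ge2$ and $s$, and let $m,n\to\infty$.
\begin{enumerate}
\item[(i)] Let $t\ge2$ be fixed. If $n/m^{k-1}\to\infty$, then $\gamma_k^*\to0$. If $n/m^{k-1}\to0$, then $\gamma_k^*\to1$ for even $k$, and $\liminf\gamma_k^*\ge1-C_kts^{1-k}\log s$ for odd $k$.
\item[(ii)] Let $t\geq2$ and $\eta\in[1/(t-1),1]$ vary arbitrarily. If $\eta N/m^{k-1}\to\infty$, then $\gamma_k^*(\eta)\to0$. If $\eta N/m^{k-1}\to0$, then $1-\omega_k-o(1)\le\gamma_k^*(\eta)\le1+o(1)$.
\item[(iii)] Let $t\geq2$ vary arbitrarily. Then $\gamma_2^*\to0$ if $N/m\to\infty$, and $\gamma_2^*\to1$ if $N/m\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The limits equal to $0$ follow from \eqref{eq:step}, with $\eta=1$ in (i) and (iii). The lower bounds follow from \eqref{eq:lower} in (i) and (ii), and from \eqref{eq:rao} in (iii). ILH gives the upper bounds $1+o(1)$.
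\end{proof}

The next example shows that the correction for odd $k$, and the restriction on the exponent when $t$ grows, cannot simply be dropped.

\begin{example}
Let $s=2$ and let $D$ be an ordinary Latin hypercube design. Flipping the leading digit throughout any fixed set of columns preserves its distribution. Pairing $D$ with its flip in all columns gives $\gamma_k=0$ for every odd $k$.

For even $k$, duals of BCH codes give binary orthogonal arrays of strength $k$ with $t=O(m^{k/2})$ rows (Hedayat et al.\ 1999). Flipping $D$ according to each row gives a scheme with $\gamma_k=0$ for every even $n$. For $k\geq4$ and small $n$, this uses far fewer than $m^{k-1}$ scenarios.

Such efficiency requires many slices. Suppose that $k$ is even, $n\ge4$, and the pooled levels of a scheme always form a binary array of strength $k$. Then \eqref{eq:lower} forces $tN\ge m^{k-1}/C_k$. In particular, a strength-four array with $O(m^2)$ runs needs at least a constant multiple of $m$ slices if each slice is to come from an ordinary Latin hypercube design.
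\end{example}

\section{Application to Lower Bound Estimation}\label{sec:saa}

\subsection{Optimal Variance}

To pass from pooled means to optimal values, we need a linearization that is uniform in $m$. Consider a sequence of stochastic programs with the following properties. Neither convexity nor differentiability is required.

\begin{assumption}\label{ass}
The dimension $p$, constants $B$ and $\Lambda$, and a function $c:(0,\infty)\to(0,\infty)$ are common to the sequence. The set $X$ has diameter at most $B$, and $G(\cdot,\xi)$ is $\Lambda$-Lipschitz for every $\xi$. There is a solution $x^*$ such that $g(x)-v^*\ge c(\delta)$ whenever $x\in X$ and $\|x-x^*\|\ge\delta$. The variance of $f=G(x^*,\cdot)$ is bounded along the sequence.
\end{assumption}

\begin{lemma}\label{lem:linear}
Let $R(D)=n^{-1}\sum_if(\xi_i)-v_n(D)$ for an ordinary Latin hypercube design $D$. Under Assumption~\ref{ass}, we have $n\E R(D)^2\to0$ as $n\to\infty$, uniformly in $m$.
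\end{lemma}
\begin{proof}
Put
\[
E_n(x)=\frac1n\sum_i\{G(x^*,\xi_i)-G(x,\xi_i)\}+g(x)-v^*,\qquad
M_\delta=\sup_{x\in X,\ \|x-x^*\|\le\delta}|E_n(x)| .
\]
Lemma~\ref{lem:rows} and Hoeffding's lemma give
\[
\E e^{\lambda(E_n(x)-E_n(x'))}\le e^{\lambda^2\Lambda^2\|x-x'\|^2/n}.
\]
We have $E_n(x^*)=0$, and the entropy integral of a subset of a ball of radius $\delta$ in $\mathbb R^p$ is at most $C\delta\sqrt p$. Dudley's inequality for processes with sub-Gaussian increments (Vershynin 2018, Theorem 8.1.6) therefore gives $(\E M_\delta^4)^{1/4}\le C\Lambda\delta\sqrt{p/n}$. Moreover,
\[
0\le R=\max_{x\in X}\{E_n(x)-(g(x)-v^*)\}\le M_\delta+M_B^2/c(\delta).
\]
Hence
\[
(n\E R^2)^{1/2}\le C\Lambda\delta\sqrt p+\frac{C\Lambda^2B^2p}{c(\delta)\sqrt n}.
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

For a relabeling $\pi$, let $L^\pi_{n,t}$ be the estimator computed from $G(x,\pi\xi)$. This is the same stochastic program, with its random variables and their levels listed in a different order.

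\begin{theorem}\label{thm:saa}
Suppose that Assumption~\ref{ass} holds. Fix $k\ge2$ and $s$, and let $m,n\to\infty$, with $t\geq2$ arbitrary.
\begin{enumerate}
\item[(i)] If $\eta\in[1/(t-1),1]$ and $\eta N/m^{k-1}\to\infty$, then $\E L_{n,t}^{GLH}=\E L_{n,t}^{ILH}$ and
\[
N\var L_{n,t}^{GLH}=N\var L_{n,t}^{ILH}-\sum_{\ell=2}^k\sigma_\ell^2+o(1).
\]
If $f$ is a step function, the right side equals $\sum_{\ell>k}\sigma_\ell^2+o(1)$.
\item[(ii)] Suppose that $f$ is a step function, $\eta$ is bounded and $\eta N/m^k\to0$. For any schemes with exponent $1+\eta$ and any fixed $K>k$,
\[
\max_\pi N\var L^\pi_{n,t}\ge\sum_{\ell=k+1}^K(1-\omega_\ell)\sigma_\ell^2-o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\bar f-L_{n,t}=t^{-1}\sum_rR(D_r)$. For schemes with bounded exponent $q$, inequality \eqref{eq:var} and Lemma~\ref{lem:linear} give
\[
N\var(\bar f-L_{n,t})\le qn\E R^2\to0 .
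\]
Also $N\var\bar f\le2q\var f$ is bounded. Thus $N\var L_{n,t}=N\var\bar f+o(1)$, uniformly over relabelings. Part (i) follows from Proposition~\ref{prop:glh}, Theorem~\ref{thm:upper} and \eqref{eq:ilh}. Part (ii) follows from Lemma~\ref{lem:relabel}, the inequalities $\gamma_\ell\ge0$, and Theorem~\ref{thm:lower} applied to $\ell=k+1,\dots,K$.
\end{proof}

The two parts meet when $m^{k-1}\ll\eta N\ll m^k$. For instance, let $\eta\to0$ with $\eta\geq1/(t-1)$, and let $f$ be a step function with interactions of bounded order. Then, taking the infimum over schemes with exponent $1+\eta$,
\[
\inf\,\max_\pi\,\var L^\pi_{n,t}=\frac1{nt}\Big\{\sum_{\ell>k}\sigma_\ell^2+o(1)\Big\},
\]
and GLH attains this value without using any information about the program.

The obstruction already occurs for two-stage linear programs with two-point random right-hand sides, and it does not depend on the linearization.

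\begin{example}
Let $s=2$, write $\epsilon_j=\epsilon_{(j,1)}$, and choose a set $u$ of $k$ coordinates. Take $X=[0,1]$ and $G(x,\xi)=x+Q_u(\xi)$, where
\[
Q_u(\xi)=\min\Big\{y_0:\ y_j=\epsilon_j\ (j\in u),\quad
y_0\ge\prod_{j\in u}z_j+\sum_{j\in u}z_jy_j-k\ \text{ for all }z\in\{\pm1\}^u\Big\}.
\]
This program has fixed recourse, and $Q_u=\prod_{j\in u}\epsilon_j$. Hence the average of $N\var L_{n,t}$ over $u$ is exactly $\gamma_k$. Let $k$ be even, let $t$ be fixed, and let $n\to\infty$ with $n=o(m^{k-1})$. Then every scheme is asymptotically no better than ILH on at least one of these programs. If instead $n/m^{k-1}\to\infty$, GLH makes $N\var L_{n,t}$ tend to zero on all of them at once.
\end{example}

\subsection{Practical Considerations}

GLH needs no catalogue of arrays. Its only arithmetic restriction is that $s=2^b$ divide $n$. It uses $nm\log_2s$ Gaussian draws, with spectral computations on matrices of size at most $\max\{N,d\}$. For fixed $k$ the number of real operations is therefore polynomial, and the batches can be reused for different programs. We have not optimized the constants or run numerical experiments.

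The exponent also gives confidence bounds in finite samples. Suppose that $f=G(x^*,\cdot)$ takes values in an interval of length $B_0$, for some solution $x^*$. We have $L_{n,t}\le\bar f$, and by Lemma~\ref{lem:rows} the $N$ scenarios have exponent $2(1+\eta)$. Hoeffding's lemma then gives
\[
\mathbb P\Big(v^*\ge L_{n,t}-B_0\sqrt{(1+\eta)\log(1/\beta)/N}\Big)\ge1-\beta\qquad(0<\beta<1).
\]
This bound does not reflect the variance reduction. An interval that does so can be based on independent replications of the whole scheme.

\section{Conclusions and Future Work}\label{sec:end}

With a fixed number of ordinary Latin hypercube batches, dependence can remove interactions up to order about $1+\log n/\log m$. At fine resolution it cannot go further. Bivariate interactions can be removed once $nt$ is large compared with $m$, as with orthogonal arrays. At higher orders, the requirement that each batch be random imposes the Gilbert--Varshamov rate.

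Three questions remain open. First, for $k\ge3$ and $t$ growing polynomially in $m$, we have identified the threshold only among schemes with bounded exponent. For unrestricted schemes and even $k\geq4$, Theorem~\ref{thm:lower} requires both $nt^2\gtrsim m^{k-1}$ and $nt\gtrsim m^{k/2}$, and we do not know whether these conditions suffice. Second, we have not determined the optimal gain when $\eta N/m^{k-1}$ tends to a positive constant. Third, when the optimal solution is not unique, GLH keeps its mean and its guarantee relative to ILH, but we do not know the optimal variance.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Carlen, E., E. H. Lieb, M. Loss. 2006. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.} 13. arXiv:math/0508096.
\item Chen, J., C. H. Lim, P. Z. G. Qian, J. Linderoth, S. J. Wright. 2014. Validating sample average approximation solutions with negatively dependent batches. arXiv:1404.7208.
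\item Chen, W.-K., N. Dafnis, G. Paouris. 2015. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280. arXiv:1306.2410.
\item Craiu, R. V., X.-L. Meng. 2005. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. \emph{Ann. Statist.} 33.
\item De, D., D. Kunisky. 2026. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.
\item Eldan, R., D. Mikulincer, A. Zhai. 2020. The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
\item Hedayat, A. S., N. J. A. Sloane, J. Stufken. 1999. \emph{Orthogonal Arrays: Theory and Applications}. Springer.
\item Homem-de-Mello, T. 2008. On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling. \emph{SIAM J. Optim.} 19.
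\item Hwang, Y., X. He, P. Z. G. Qian. 2016. Sliced orthogonal array-based Latin hypercube designs. \emph{Technometrics} 58.
\item Linderoth, J., A. Shapiro, S. Wright. 2006. The empirical behavior of sampling methods for stochastic programming. \emph{Ann. Oper. Res.} 142.
\item Lovett, S., R. Meka. 2015. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44.
\item Mak, W.-K., D. P. Morton, R. K. Wood. 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24.
\item McKay, M. D., R. J. Beckman, W. J. Conover. 1979. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21.
\item Mikulincer, D. 2020. A CLT in Stein's distance for generalized Wishart matrices and higher order tensors. arXiv:2002.10846.
\item Norkin, V. I., G. Ch. Pflug, A. Ruszczy\'nski. 1998. A branch and bound method for stochastic global optimization. \emph{Math. Programming} 83.
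\item Owen, A. B. 1994a. Lattice sampling revisited: Monte Carlo variance of means over randomized orthogonal arrays. \emph{Ann. Statist.} 22.
\item Owen, A. B. 1994b. Controlling correlations in Latin hypercube samples. \emph{J. Amer. Statist. Assoc.} 89.
\item Owen, A. B. 1997. Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34.
\item Qian, P. Z. G. 2012. Sliced Latin hypercube designs. \emph{J. Amer. Statist. Assoc.} 107.
\item Rao, C. R. 1947. Factorial experiments derivable from combinatorial arrangements of arrays. \emph{Suppl. J. Roy. Statist. Soc.} 9.
\item Stein, M. 1987. Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics} 29.
\item Vershynin, R. 2018. \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
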